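# Superposing Sparse and Group-Sparse Structure: Sup-Norm Limits under Planted Clique and a Case for Structural Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum of a sparse and a group-sparse vector can be estimated in $\ell_2$ without structural incoherence. We ask whether the same holds in $\ell_\infty$ when coefficients may be arbitrarily small. We study linear regression with Gaussian noise, under restricted strong convexity and smoothness, with nearly orthogonal groups. The target has $s$ individual entries and $s_g$ groups of size $m$. We work in the polynomial regime $s_g\sqrt m\lesssim s\ll s_gm$, $n\gg s_gm^{3/2}$, with at least $n^5$ groups and a bound $\delta\gtrsim m^{-1/4}$ on the coherence between the two structures.

There the minimax rate does not depend on $\delta$, and each structure alone can be estimated optimally in polynomial time. So can their sum, if $\delta\lesssim\sqrt{s/(s_gm)}$ or $n\gg s_g^2m$. If instead $\delta\gg\sqrt{s/(s_gm)}$ and $n\ll s_g^2m$, then every polynomial-time estimator loses a power of $n$, assuming the planted clique hypothesis. When $\delta^2n\lesssim ss_g$ we determine this loss up to a logarithmic factor.

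## 1. Introduction

High-dimensional estimation relies on structure, and a single structure is often too rigid. Dirty models (Jalali et al., 2010) therefore write the parameter as a sum of structured components. The general analysis of Yang & Ravikumar (2013) requires the components to be *structurally incoherent*. Yang & Lozano (2017) observed that this requirement is untenable for a sparse and a group-sparse component, and proved $\ell_2$ bounds without it. For non-convex penalties they also give an $\ell_\infty$ bound of oracle order, provided that every nonzero coefficient is large.

That proviso excludes groups made of many weak coefficients. Once it is dropped, the natural goal is for the sum to be no harder to estimate than its components. *Can this goal be reached without structural incoherence?*

We show that exhaustive search reaches it, and that under the planted clique hypothesis efficient estimators in general do not. In the regime (P) of Section 3, the obstruction appears on designs where neither clean model has a computational gap. We locate the coherence level and the sample size at which it appears, and give an algorithm that matches the lower bound over an explicit range.

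**Earlier work.** For one coefficient of a sparse vector, debiasing (Zhang & Zhang, 2014; Javanmard & Montanari, 2014) leaves a remainder of order $s\log p/n$. Cai & Guo (2017) showed this to be unavoidable when the design covariance is unknown. For groups, the remainder in Mitra & Zhang (2016) has order $s_g(m+\log q)/n$, where $q$ is the number of groups. Chen et al. (2026) study sparse $\ell_\infty$ recovery for signals and noise chosen before or after the design.

The computational gaps of Zhang et al. (2014) and Buhai et al. (2024) concern prediction with ill-conditioned designs. Closest to our lower bound is Xie & Huang (2026), who give low-degree and sparse-CCA evidence of barriers for testing general linear functionals of a sparse vector. Our barrier concerns a single coordinate, follows from ordinary planted clique, and is caused by the superposition.

Sections 2 and 3 give the model and the coherence measure, and Section 4 presents the main tools. Section 5 establishes the statistical benchmark. Section 6 contains the main results. All proofs are in the appendices.

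## 2. Sparse + Group-Sparse Regression: Setup

We observe $y=X\theta+\sigma w$ with $w\sim N(0,I_n)$, and write $A=X/\sqrt n$. The $p=qm$ coordinates are partitioned into $q\ge3$ groups of size $m$. Fix $s,s_g\ge1$.

Let $\mathcal M_L$ consist of the sets $S\cup T$ where $|S|\le Ls$ and $T$ is a union of at most $Ls_g$ groups. The target $\theta$ is any vector supported on some $U^*=S^*\cup T^*\in\mathcal M_1$.

**Designs.** Put $\eta_1=\sqrt{\log p/n}$ and $\eta_2=\sqrt{(m+\log q)/n}$. The dirty norm and its dual are
$$\|v\|_\eta=\min_{\alpha+\beta=v}\Big\{\eta_1\|\alpha\|_1+\eta_2\sum_G\|\beta_G\|\Big\},\qquad \|z\|_\eta^*=\max\Big\{\frac{\|z\|_\infty}{\eta_1},\max_G\frac{\|z_G\|}{\eta_2}\Big\}.$$
Unmarked norms are Euclidean or operator norms. Fix $K$ larger than a suitable absolute constant. Let $\mathcal X$ be the class of designs such that, for all $v$,
$$\|v\|\le K(\|Av\|+\|v\|_\eta),\qquad \|Av\|\le K(\|v\|+\|v\|_\eta).\tag{1}$$
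Up to constants, the first inequality is the restricted strong convexity condition of Yang & Lozano for least squares. The second is its smoothness counterpart.

**Rates.** Define
$$D=s\log p+s_g(m+\log q),\qquad \Delta=s\log p+s_g\sqrt{(m+\log q)\log q},$$
$$\psi=\sigma\Big(\sqrt{\frac{\log p}{n}}+\frac{\Delta}{n}\Big).$$
We assume throughout that $n\ge CD$. Constants may depend on $K$ and on any fixed exponents.

For $v$ supported on a member of $\mathcal M_L$, Cauchy–Schwarz gives $\|v\|_\eta\le\sqrt{LD/n}\,\|v\|$. With $\kappa=2K$, it follows that
$$\kappa^{-1}\|v\|\le\|Av\|\le\kappa\|v\|\tag{2}$$
for each of the constants $L$ used below.

An estimator *achieves rate* $R$ on a class if $\mathbb P(\|\hat\theta-\theta\|_\infty\le R)\ge0.9$ for every design and target in the class. Estimators know $X,\sigma,s,s_g,K$. Polynomial time means polynomial in $n$, $p$ and $\log(2+\|y\|/\sigma)$, with real arithmetic and sampling from explicit univariate laws.

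## 3. Structural Incoherence: a version that can hold

The condition criticized by Yang & Lozano compares subspaces that overlap. We remove the overlap and use restricted orthogonality constants in the sense of Candès & Tao (2005):
$$\delta(X)=\max_{T,S}\|A_T^\top A_S\|,\qquad \gamma(X)=\max_{T,T'}\|A_T^\top A_{T'}\|.$$
Here $T,T'$ are disjoint unions of at most $s_g$ groups each, and $S$ is a set of at most $s$ coordinates outside $T$.

Thus $\delta(X)$ measures coherence *between* the two structures, while $\gamma(X)$ concerns the group structure alone. Both are at most $\kappa^2$ on $\mathcal X$, and both are typically $O(\sqrt{D/n})$ for a standard Gaussian design. To isolate the effect of superposition we keep $\gamma$ small:
$$\mathcal X_\delta=\{X\in\mathcal X:\ \gamma(X)\le m^{-1/4},\ \delta(X)\le\delta\}.$$

The computational lower bound uses two assumptions. We write $a\ll b$ if $a\lesssim n^{-c}b$ for some fixed $c>0$.

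**(P)** The quantities $s,s_g,m,q$ are fixed positive rational powers of $n$, rounded up, and $\delta$ is a fixed rational power of $n$. They satisfy
$$q\ge n^5,\qquad s_g\sqrt m\lesssim s\ll s_gm,\qquad s_gm^{3/2}\ll n,\qquad m^{-1/4}\lesssim\delta\le1.$$

Under (P) we have $\Delta\asymp s\log p$, $D\asymp s_gm$ and $\sqrt{D/n}\ll m^{-1/4}$.

**(PC)** Along no sequence with $N\to\infty$ and $k=o(\sqrt N)$ can a randomized polynomial-time test distinguish $G(N,1/2)$, with constant advantage, from the same graph with a planted $k$-clique.

## 4. Key strategy: tracking what leaks from one structure into the other

The upper bounds begin with a dual form of (1).

**Lemma 1.** *Let $X\in\mathcal X$, $M\in\mathcal M_2$ and $c\in\mathbb R^p$. Then $c=A^\top u+z$ for some $u,z$ with $\|u\|\le\kappa\|c\|$, $z_M=0$ and $\|z\|^*_\eta\le\kappa\|c\|$.*

Finding such a pair is a second-order cone problem, and slack in the inequalities only changes constants. Since $\langle c,\theta\rangle=\langle u,A\theta\rangle+\langle z,\theta\rangle$, the task reduces to estimating $\langle z,\theta\rangle$. This term involves only the part of $\theta$ that $M$ misses. That part can be made much smaller than the usual squared $\ell_2$ error $\sigma^2D/n$. Let $P_M$ denote projection onto the span of the columns $A_M$.

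**Proposition 1.** *For $X\in\mathcal X$, a polynomial-time algorithm returns $M\in\mathcal M_1$ such that $\|(I-P_M)A\theta\|^2\lesssim\sigma^2\Delta/n$ with probability at least $0.95$.*

In the lower bound, a weak sparse signal is coupled to a few groups, and those groups are coupled to one coordinate. The groups amplify the effect of the sparse signal, and a planted clique hides which groups they are.

Number the observations $0,\dots,n-1$ and call one coordinate $0$. Let $0\le n_1\le n/2$. The first $n_1$ rows of $F\in\mathbb R^{(n-1)\times p}$ are unit-norm indicators of disjoint unions of groups, all avoiding coordinate $0$. Its other rows vanish. Put $\Pi=I-e_0e_0^\top-F^\top F$, and fix:

- a unit vector $h$ with $\Pi h=h$;
- a vector $\ell$ with $\ell_0=0$ and $\|\ell\|_\eta^*\le3$;
- a vector $\phi\in\mathbb R^{n-1}$ supported on its first $n_1$ entries;
- numbers $0\le a_0\le a\le\sqrt{D/n}$.

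With independent standard Gaussian $Z\in\mathbb R^{(n-1)\times p}$, $\xi\in\mathbb R^{n-1}$ and $w_0\in\mathbb R$, define
$$W=Z+(a\xi+\sqrt n\,\phi)h^\top,\qquad Av=\begin{pmatrix}v_0+\langle\ell+a_0h,v\rangle\\ Fv+W\Pi v/\sqrt n\end{pmatrix},\qquad y=\sigma\begin{pmatrix}w_0\\ \sqrt{1+a^2}\,\xi\end{pmatrix}.\tag{3}$$

**Proposition 2.** *In (3), the law of $y$ given $X=\sqrt nA$ is $N(X\theta,\sigma^2I)$, where $t=\sigma a/\sqrt{1+a^2}$ and*
$$\theta=t(h-F^\top\phi)+\theta_0e_0,\qquad \theta_0=t\big(\langle\ell,F^\top\phi-h\rangle-a_0\big).\tag{4}$$
*Suppose $q\to\infty$, $D=o(n)$ and $\|\phi\|=o(1)$. Then with probability $1-o(1)$ we have $X\in\mathcal X$ and*
$$|\langle Av,Av'\rangle|\lesssim\sqrt{D/n}+\|\phi\|\big(|\langle h,v\rangle|+|\langle h,v'\rangle|\big)\tag{5}$$
*for all unit $v,v'$ with disjoint supports, each contained in a member of $\mathcal M_1$.*

## 5. Guarantees without Computational Constraints

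**Theorem 1.**

1. *Some estimator achieves rate $C\psi$ on $\mathcal X$.*
2. *Let $q\ge n^5$ and $D=o(n)$, with $n$ large. Consider only designs in $\mathcal X$ with $\gamma(X),\delta(X)\le C\sqrt{D/n}$. No estimator achieves rate $c\sigma(\sqrt{\log p/n}+s\log p/n)$ for $s$-sparse targets. None achieves rate $c\sigma(\sqrt{\log p/n}+s_g\sqrt{(m+\log q)\log q}/n)$ for $s_g$-group-sparse targets.*

**Remark.** Under the assumptions of part 2, the minimax rate of the dirty model is the sum of the two clean rates, and coherence does not affect it. The upper bound adapts estimators for unions of convex sets (Cai & Low, 2004; Juditsky & Nemirovski, 2020). The lower bound adapts the mixture argument of Cai & Guo (2017).

## 6. Guarantees and Limits in Polynomial Time

**Theorem 2.** *Let $X\in\mathcal X$.*

1. *A polynomial-time estimator, which does not know $\gamma(X)$ or $\delta(X)$, achieves rate*
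$$C\Big(\psi+\big(\gamma(X)+\delta(X)\big)\frac{\sigma\sqrt{s_gm\Delta}}{n}\Big).$$
2. *Fix $\rho>0$. If $s_g^2(m+\log q)\le n^{1-\rho}$, a polynomial-time estimator achieves rate $C\psi$. The constant and the degree of the polynomial depend on $\rho$.*

Our main result shows that the dependence on $\delta(X)$ cannot be removed.

**Theorem 3.** *Assume (P) and (PC). There is $c>0$ such that no polynomial-time estimator achieves, on $\mathcal X_\delta$ and for all large $n$, the rate*
$$c\,\omega\,\frac{\sigma\sqrt{s\,s_gm\log p}}{n},\qquad\text{where}\quad \omega=\min\Big\{\delta,\ \frac{1}{\log n},\ \frac{\sqrt{ss_g/n}}{\log n}\Big\}.$$

**Corollary 1.** *Assume (P) and (PC), and let $\delta_*=\sqrt{s/(s_gm)}$. On $\mathcal X_\delta$ the following hold.*

1. *The minimax rate has order $\psi$.*
2. *The $s$-sparse model and the $s_g$-group-sparse model each have a polynomial-time estimator attaining their own minimax rate.*
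3. *Their sum has such an estimator if $\delta\lesssim\delta_*$ or $n\gg s_g^2m$. If $\delta\gg\delta_*$ and $n\ll s_g^2m$, every polynomial-time estimator loses a power of $n$.*
4. *If $\delta^2n\lesssim ss_g$, the optimal polynomial-time rate is*
$$\psi+\delta\,\frac{\sigma\sqrt{s\,s_gm\log p}}{n}$$
*up to a factor $O(\log n)$. The factor is constant if $\delta\ll1$ and $\delta^2n\ll ss_g$.*

**Illustrative example.** Take $s=n^{7/12}$, $s_g=n^{5/12}$, $m=n^{1/3}$, $q=n^5$ and $\sigma=1$. Under (PC), the rates on $\mathcal X_\delta$ are as follows, up to logarithms.

| Target | Coherence bound | Minimax | Polynomial time |
|---|---|---|---|
| Sparse | $\delta=1$ | $n^{-5/12}$ | $n^{-5/12}$ |
| Group-sparse | $\delta=1$ | $n^{-5/12}$ | $n^{-5/12}$ |
| Sum | $\delta=n^{-1/12}$ | $n^{-5/12}$ | $n^{-5/12}$ |
| Sum | $\delta=1$ | $n^{-5/12}$ | $n^{-1/3}$ |

**Remark.** Theorem 3 covers every efficiently computed stationary point of a convex or non-convex dirty program, followed by any efficient debiasing. It does not conflict with the oracle bound of Yang & Lozano, because our hard targets have weak coefficients.

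## 7. Concluding Remarks

In regime (P) and under (PC), structural coherence is statistically harmless in $\ell_\infty$, yet it can create a computational gap that neither component has. We have not determined the exact size of the gap when $\delta^2n\gg ss_g$, nor treated the boundary $n\asymp s_g^2m$. Our hard designs satisfy (1), but they are not i.i.d. samples from a well-conditioned Gaussian law. We leave open whether the gap persists in that smaller class.

## Appendix A. Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Since $\|v_M\|_\eta\le\|v\|/(2K)$, (1) gives $\|v\|\le\kappa(\|Av\|+\|v_{M^c}\|_\eta)$ for all $v$. The expression in parentheses is the support function of the compact convex set
$$\{A^\top u+z:\ \|u\|\le1,\ z_M=0,\ \|z\|_\eta^*\le1\}.$$
Hence $\kappa$ times this set contains the Euclidean unit ball. ∎

**Proposition 1.** We use the head-and-tail scheme of Hegde et al. (2015), with the noise variance subtracted from each score. The resulting scale $\sqrt{m\log q}$ is the chi-square selection threshold known in sequence models (Butucea et al., 2023).

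Write $Y=y/\sqrt n=A\theta+\varepsilon w$, where $\varepsilon=\sigma/\sqrt n$, and put $f(M)=\|(I-P_M)A\theta\|^2$. Choose $L$ with $(1-1/(3\kappa^4))^L\le1/(16\kappa^4)$. Pseudoinverses are padded with zero rows. For $M\in\mathcal M_{L+1}$, (2) gives
$$\|\theta_{M^c}\|\le\|\theta-A_M^+A\theta\|\le\kappa\sqrt{f(M)}.\tag{6}$$

Given $\Phi\in\{A^\top(I-P_M),\,A_M^+\}$, put $b=\Phi A\theta$ and $x_j=(\Phi Y)_j^2-\varepsilon^2\|\Phi_{j\cdot}\|^2$. Let $\hat U$ maximize $\sum_{j\in U}x_j$ over $U\in\mathcal M_1$. Dynamic programming over the groups finds $\hat U$, because each group contributes either all its scores or some number of its largest ones.

*Uniform accuracy.* We claim that with probability $0.99$,
$$\Big|\sum_{j\in V}x_j-\|b_V\|^2\Big|\le\tfrac12\|b_V\|^2+C\varepsilon^2\Delta\tag{7}$$
for all $M\in\mathcal M_{L+1}$, both choices of $\Phi$, and all $V=U\setminus U'$ with $U,U'\in\mathcal M_1$.

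There are $e^{O(H)}$ such choices, where $H=s\log p+s_g\log q\le\Delta$. Let $\Phi_V$ be $\Phi$ with the rows outside $V$ set to zero, so that $\|\Phi_V\|\le\kappa$. With $Q=\Phi_V^\top\Phi_V$, the difference in (7) equals
$$2\varepsilon\langle b_V,\Phi_Vw\rangle+\varepsilon^2(w^\top Qw-\operatorname{tr}Q).$$
Uniformly, the first term is at most $C\varepsilon\|b_V\|\sqrt H\le\frac12\|b_V\|^2+C'\varepsilon^2H$ in absolute value.

For the second term we use the Hanson–Wright inequality. A symmetric $Q$ of rank at most $r$ satisfies $|w^\top Qw-\operatorname{tr}Q|\lesssim\|Q\|(\sqrt{rx}+x)$ with probability $1-2e^{-x}$.

Define $Q^\circ$ like $Q$, after replacing $M,U,U'$ by their group parts. It has rank at most $s_gm$ and takes only $e^{O(s_g\log q)}$ values. Its deviation is therefore uniformly $O(s_g\sqrt{m\log q}+s_g\log q)$.

If $M^\circ$ is the group part of $M$, then $P_M-P_{M^\circ}$ has rank $O(s)$, and so does $A_M^+-A_{M^\circ}^+=A_M^+(P_M-P_{M^\circ})$. The set $V$ changes in at most $2s$ coordinates. Thus $Q-Q^\circ$ has rank $O(s)$ and bounded norm, and its deviation is uniformly $O(\sqrt{sH}+H)=O(H)$. This proves (7).

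By (7) and the optimality of $\hat U$,
$$\|b_{U^*\setminus\hat U}\|^2\le3\|b_{\hat U\setminus U^*}\|^2+C\varepsilon^2\Delta.\tag{8}$$

*Growing.* Take $\Phi=A^\top(I-P_M)$. Then $b_M=0$, so (6) gives $f(M)=\langle b_{U^*},\theta_{M^c}\rangle\le\kappa\|b_{U^*}\|\sqrt{f(M)}$. By (8), $\|b_{\hat U}\|^2\ge f(M)/(3\kappa^2)-C\varepsilon^2\Delta$. Hence
$$f(M\cup\hat U)\le f(M)-\kappa^{-2}\|b_{\hat U}\|^2\le\Big(1-\frac1{3\kappa^4}\Big)f(M)+C\varepsilon^2\Delta.$$

*Pruning.* Take $\Phi=A_M^+$. By (8), $\|b_{\hat U^c}\|^2\le3\|b-\theta\|^2+C\varepsilon^2\Delta$. With (6) this gives
$$f(\hat U)\le\kappa^2\|\theta_{\hat U^c}\|^2\le8\kappa^4f(M)+C\varepsilon^2\Delta.$$

A cycle of $L$ growing steps and one pruning step maps $\mathcal M_1$ to itself and halves $f$, up to an additive $C\varepsilon^2\Delta$. Start from $\emptyset$ and run $\lceil\log_2(n+\|Y\|^2/\varepsilon^2)\rceil$ cycles. With probability $0.99$ we have $f(\emptyset)\le2\|Y\|^2+200n\varepsilon^2$, so the output satisfies $f\lesssim\varepsilon^2\Delta$. ∎

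## Appendix B. Proofs of the upper bounds

**Theorem 1, part 1.** Fix $j$, a union $T$ of at most $2s_g$ groups, and a set $S$ with $|S|\le2s$. Apply Lemma 1 three times:

- to $c=e_j$ and $M=\emptyset$, obtaining $(u_0,z_0)$;
- to $c=(z_0)_T$ and $M=T$, obtaining $(u_1,z_1)$;
- to $c=z'_S$ and $M=S\cup T$, where $z'=(z_0)_{T^c}+z_1$, obtaining $(u_2,z_2)$.

Then $\|u_0\|\lesssim1$ and $\|u_1\|\lesssim\eta_2\sqrt{s_g}\le1$. Also $\|z'\|_\eta^*\lesssim1$, so $\|u_2\|\lesssim\eta_1\sqrt s$. The vector
$$e_j-A^\top(u_0+u_1+u_2)=z'_{S^c}+z_2$$
vanishes on $S\cup T$. Therefore $L_j(S,T)=\langle u_0+u_1+u_2,Y\rangle$ is unbiased for $\theta_j$ whenever $S\cup T\supseteq U^*$.

The vector $u_0$ depends only on $j$, and $u_1$ only on $(j,T)$. Three separate union bounds show that, with probability $0.9$, the noise in every $L_j(S,T)$ is at most
$$C\varepsilon\Big(\sqrt{\log p}+\eta_2\sqrt{s_g(\log p+s_g\log q)}+\eta_1\sqrt{sH}\Big)\lesssim\psi.$$
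Set $\hat\theta_j=\min_{S,T}\max_{S',T'}L_j(S\cup S',T\cup T')$, where both pairs describe members of $\mathcal M_1$. Choosing $(S,T)=(S^*,T^*)$ gives $\hat\theta_j\le\theta_j+C\psi$. Choosing $(S',T')=(S^*,T^*)$ gives $\hat\theta_j\ge\theta_j-C\psi$. ∎

**Theorem 2.** Adding and subtracting fresh Gaussian noise produces two independent copies of $Y$, each with noise level $\sqrt2\varepsilon$. Apply Proposition 1 to the first, and condition on a successful output $M$. Call the second copy $Y'$. By (6), $v=\theta-A_M^+A\theta$ satisfies $\|v\|\lesssim\varepsilon\sqrt\Delta$.

For a unit vector $c$, take $(u,z)$ from Lemma 1 with this $M$. Put $d_G=\langle z_G,\theta_G\rangle=\langle z_G,v_G\rangle$. Then
$$\langle c,\theta\rangle=\langle u,A\theta\rangle+\sum_Gd_G,\qquad \sum_{G\not\subseteq T^*}|d_G|\le\kappa\eta_1\sqrt s\,\|v\|\lesssim\psi.$$

Let $\operatorname{Top}(\hat d)$ be the sum of the $s_g$ entries of $\hat d$ that are largest in absolute value. Let $E$ be the largest sum of $|\hat d_G-d_G|$ over $s_g$ groups. We claim that
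$$\Big|\operatorname{Top}(\hat d)-\sum_Gd_G\Big|\le3E+C\psi.\tag{9}$$
To see this, pad $T^*$ to exactly $s_g$ groups and let $\hat T$ be the selected groups. The left side is at most $E+\sum_{G\not\subseteq\hat T}|d_G|$. The selection rule gives $\sum_{G\subseteq T^*\setminus\hat T}|d_G|\le\sum_{G\subseteq\hat T\setminus T^*}|d_G|+2E$, and (9) follows.

*Part 1.* For $c=e_j$, set
$$\hat d_G=\langle z_G,A_G^+(I-P_M)Y'\rangle,\qquad \hat\theta_j=\langle u,Y'\rangle+\operatorname{Top}(\hat d).$$
Put $x_G=(A_G^\top A_G)^{-1}z_G$, so that $\|x_G\|\lesssim\eta_2$. By (2), any signed sum of the noise terms in $s_g$ of the $\hat d_G$ has standard deviation $O(\varepsilon\eta_2\sqrt{s_g})$. Take a union bound over $j$, the groups and the signs. With probability $0.95$, these sums and the noise in $\langle u,Y'\rangle$ are all $O(\psi)$.

The bias of $\hat d_G$ is $\langle x_G,b_G\rangle$, where $b_G=A_G^\top Av_{G^c}$. Let $O$ be a random union of groups that contains each group independently with probability $1/2$. For any union $T$ of $s_g$ groups,
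$$b_T=4\,\mathbb E_O\big[(A^\top Av_{O^c})_{T\cap O}\big].$$
The vector $v$ splits into two $s$-sparse and two $s_g$-group-sparse pieces, each of norm at most $\|v\|$. Hence $\|b_T\|\le8(\gamma(X)+\delta(X))\|v\|$, and
$$E\lesssim\psi+(\gamma(X)+\delta(X))\,\eta_2\sqrt{s_g}\,\varepsilon\sqrt\Delta.$$
The $\log q$ part of $\eta_2$ contributes $O(\psi)$, so (9) proves part 1.

*Part 2.* Define $\mathcal E_0(c)=\langle u,Y'\rangle$ and, recursively,
$$\mathcal E_i(c)=\langle u,Y'\rangle+\operatorname{Top}\Big(\big(\|z_G\|\,\mathcal E_{i-1}(z_G/\|z_G\|)\big)_G\Big),$$
with the entry set to zero when $z_G=0$. Output $\hat\theta_j=\mathcal E_{i_*}(e_j)$, where $i_*=\lceil1/\rho\rceil$.

At most $p(q+1)^{i_*}$ unit vectors occur, and they are independent of $Y'$. So with probability $0.95$ all the noise terms are $O(\psi)$. Let $\epsilon_i$ be the largest error at level $i$. Then $\epsilon_0\le C\psi+\kappa\|\theta_{M^c}\|_\eta\lesssim\sigma$. By (9),
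$$\epsilon_i\le C\psi+3\kappa\eta_2s_g\,\epsilon_{i-1}\le C\psi+3\kappa n^{-\rho/2}\epsilon_{i-1}.$$
Thus $\epsilon_{i_*}\lesssim\psi+\sigma/\sqrt n\lesssim\psi$. ∎

## Appendix C. Proof of Proposition 2

The design determines $Zh+a\xi$. Its remaining randomness is independent of $(Zh,\xi,w_0)$. Hence
$$\xi\mid X\ \sim\ N\Big(\frac{a(Zh+a\xi)}{1+a^2},\ \frac{I}{1+a^2}\Big).$$
Substituting (4) into (3) gives $X\theta=(0,\ t(Zh+a\xi))$. This proves the first claim.

For the second, let $A_0v=(v_0,\ Fv+Z\Pi v/\sqrt n)$. The map $F^\top F$ is an average of permutations that send groups to groups, followed by a coordinate restriction. It therefore contracts $\|\cdot\|_\eta$, and $\|\Pi v\|_\eta\le2\|v\|_\eta$.

We use the matrix deviation inequality (Liaw et al., 2017). For a standard Gaussian $n'\times p$ matrix $Z'$ and a bounded symmetric set $\mathcal T$, with probability at least $1-e^{-x^2}$,
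$$\sup_{v\in\mathcal T}\big|\|Z'v\|-\sqrt{n'}\|v\|\big|\le C\Big(\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle+x\sup_{v\in\mathcal T}\|v\|\Big),$$
where $g\sim N(0,I_p)$. Take $\mathcal T=\{v:\|v\|+\Lambda\|v\|_\eta\le1\}$ with a large constant $\Lambda$, and $x=c\sqrt n$. Since $\mathbb E\|g\|_\eta^*\lesssim\sqrt n$, for $n'\ge n/3$ we obtain
$$\big|\|Z'v\|/\sqrt{n'}-\|v\|\big|\le\tfrac12\|v\|+C\|v\|_\eta\qquad\text{for all }v.$$

Applied to the last $n-1-n_1$ rows of $Z$, this gives $\|\Pi v\|\lesssim\|A_0v\|+\|v\|_\eta$. Applied to all of $Z$, it then gives the same bound for $\|Fv\|$, and also $\|A_0v\|\lesssim\|v\|+\|v\|_\eta$. Finally, $|v_0|\le\|A_0v\|$. So $A_0$ satisfies (1) with an absolute constant.

When $\|\xi\|^2\le2n$,
$$\|(A-A_0)v\|\le3\|v\|_\eta+(3a+\|\phi\|)\,|\langle h,v\rangle|.\tag{10}$$
Since $3a+\|\phi\|=o(1)$, the matrix $A$ also satisfies (1) with an absolute constant.

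For a fixed unit vector $v$,
$$\|A_0v\|^2-1=\big(\|Z\Pi v\|^2/n-\|\Pi v\|^2\big)+2\langle Fv,Z\Pi v\rangle/\sqrt n.$$
For $1\le x\le n$, this is $O(\sqrt{x/n})$ with probability $1-4e^{-x}$. The unit spheres of the members of $\mathcal M_2$ have $1/4$-nets of total size $e^{O(D)}$. So with probability $1-o(1)$, the bound $O(\sqrt{D/n})$ holds uniformly on these spheres. Polarization gives $|\langle A_0v,A_0v'\rangle|\lesssim\sqrt{D/n}$ for the vectors in (5), and (10) completes the proof. ∎

## Appendix D. Proofs of the lower bounds

Both lower bounds use the same test. Replace $y$ by $\zeta y$ for an independent uniform sign $\zeta$, which replaces $\theta$ by $\zeta\theta$. Suppose that, with probability $1-o(1)$, the instance is admissible and $\theta_0$ has a prescribed sign and magnitude greater than $R$. Then an estimator achieving rate $R$ recovers $\zeta$ with probability $0.9-o(1)$. If instead $X$ is independent of the symmetric vector $y$, no procedure recovers $\zeta$ with probability above $1/2$.

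A *bin* consists of $B=\lfloor\sqrt q\rfloor$ groups. In each group designate a *cell* of size $m'$: either the whole group ($m'=m$) or its first coordinate ($m'=1$). Let $\pi$ be the law of a uniform unit vector in a uniformly chosen cell of the bin. Put $\lambda=\sqrt{(m'+\log B)\log B}$. Since $q\ge n^5$ and $m\le n$, we have $\log B\asymp\log p$.

**Lemma 2.** *Let $k\le n$ and $b^2\le\lambda/8$. Then $k$ independent copies of $bu+g$, with $u\sim\pi$ and $g$ standard Gaussian on the bin, are within total variation $o(1)$ of $k$ standard Gaussian vectors.*

*Proof.* For one copy, the chi-square divergence is
$$\mathbb Ee^{b^2\langle u,u'\rangle}-1\le B^{-1}\exp\big(\min\{b^2,\,b^4/(2m')\}\big)\le B^{-3/4}.$$
For the last step, use the first term of the minimum if $m'\le\log B$ and the second otherwise. For $k$ copies the divergence is at most $(1+B^{-3/4})^k-1=o(1)$. ∎

Below, $h=k^{-1/2}\sum_iu_i$ is built from $k$ independent draws in disjoint bins avoiding coordinate $0$, and $a^2=k\lambda/(32n)$.

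**Theorem 1, part 2.** Take $n_1=0$. A typical design $A_0$ from Appendix C is admissible and has bounded column norms. Fano's inequality for the targets $c\sigma\sqrt{\log p/n}\,e_j$ gives the first term of both bounds. This term dominates when $s=1$ or $s_g=1$, respectively.

Otherwise take $(k,m')=(s-1,1)$ or $(s_g-1,m)$. Use (3) with $\phi=0$ and $a_0=a$, and let $\ell$ have independent $N(0,1/n)$ entries off coordinate $0$. With probability $1-o(1)$ we have $\|\ell\|_\eta^*\le3$, and the design is admissible by Proposition 2. The target is $s$-sparse or $s_g$-group-sparse, respectively. Since $\langle\ell,h\rangle\sim N(0,1/n)$ and $a\sqrt n\to\infty$, (4) gives $-\theta_0\asymp\sigma k\lambda/n$ with probability $1-o(1)$.

Given $\xi$, the design is a fixed function of a standard Gaussian matrix plus $a(\sqrt n,\xi)h^\top$. Only the projection of this matrix onto the left vector carries signal. When $\|\xi\|^2\le2n$, Lemma 2 applies to that projection, with $b^2\le3a^2n/k\le\lambda/8$. So $(X,y)$ is within total variation $o(1)$ of an independent pair, and the sign test proves the claim. ∎

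The next lemma combines devices of Ma & Wu (2015) and Brennan et al. (2018). We include the proof for completeness.

**Lemma 3.** *Let $k\le\sqrt N$ and $\mu=(32\log N)^{-1/2}$. A randomized polynomial-time map sends $G(N,1/2)$ to an $N\times N$ standard Gaussian matrix. It sends the planted graph, within total variation $o(1)$, to $\mu1_{I'}1_J^\top$ plus such a matrix, where $I',J$ are independent uniform $k$-sets.*

*Proof.* Put $\mu_0=\sqrt2\mu$. Let $P_1$ be $N(\mu_0,1)$ conditioned on $x\le1/(2\mu_0)$. It is within total variation $O(N^{-2})$ of $N(\mu_0,1)$. Its density is at most twice that of $P_0=N(0,1)$.

For $i<j$, draw $x_{ij}$ from $P_1$ if the edge is present and from $2P_0-P_1$ otherwise. Pairs outside the clique then have law $P_0$. With fresh standard Gaussians $x'_{ij}$, place $(x_{ij}\pm x'_{ij})/\sqrt2$ at positions $(i,j)$ and $(j,i)$. Fill the diagonal with fresh Gaussians and permute the columns uniformly.

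Up to an error $O(k^2/N^2)$, this gives the stated law, except that the mean is missing on a uniform matching between $I'$ and $J$. The chi-square divergence caused by the matching is $\mathbb Ee^{\mu^2\mathrm{Fix}}-1$, where $\mathrm{Fix}$ counts the fixed points of a uniform permutation. It is at most $\exp(e^{\mu^2}-1)-1=o(1)$. ∎

**Theorem 3.** If $\omega\le\delta_*=\sqrt{s/(s_gm)}$, the claim follows from Theorem 1. So assume $\omega>\delta_*$.

*Parameters.* For a small constant $c_1$, set
$$k=s-1,\quad m'=1,\quad N=\lceil k^2\log k\rceil,\quad n_1=\lfloor c_1\omega^2n\log^2n\rfloor,\quad \nu=\frac{n_1k}{N},\quad r=\Big\lfloor\frac{s_g}{2\nu}\Big\rfloor.$$
Then $n_1\le c_1\min\{n,ss_g\}\le N$ and $\nu=o(s_g)$. Since $\omega>\delta_*$, we also have $\nu\gtrsim n/(s_gm)\to\infty$.

Reserve one group for coordinate $0$, a block of $r$ groups for each nonzero row of $F$, and $N$ bins, all disjoint. They fit because $q\ge n^5$. Let $\ell$ equal $n^{-1/2}$ on the groups used by $F$ and zero elsewhere, so that $\|\ell\|_\eta^*\le1$. Let $a_0=0$.

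*Reduction.* Given a graph on $N$ vertices, proceed as follows.

1. Apply Lemma 3 and keep the first $n_1$ rows, in the manner of Berthet & Rigollet (2013). Append fresh Gaussian rows to obtain columns $\Gamma_1,\dots,\Gamma_N\in\mathbb R^{n-1}$.
2. Draw independent standard Gaussian $\xi$, $w_0$ and $W'\in\mathbb R^{(n-1)\times p}$. Let $g_i$ be the restriction of $W'^\top\xi/\|\xi\|$ to bin $i$.
3. Put $b=a\|\xi\|\sqrt{2/k}$. Independently in each bin, draw $u_i$ with probability proportional to $\pi(u)e^{b\langle u,g_i\rangle}$. This is a choice among $2B$ signed coordinate vectors.
4. With a fresh standard Gaussian matrix $\tilde Z$, set
$$W''=\tilde Z\Big(I-\sum_iu_iu_i^\top\Big)+\sum_i\Gamma_iu_i^\top,\qquad W=\frac{W'+W''}{\sqrt2}.$$
5. Form $A$ and $y$ from $W,\xi,w_0$ as in (3). This does not require $h$, because $a_0=0$. Run the estimator on $(X,\zeta y)$ for its allotted time, and report "planted" if $\operatorname{sign}\hat\theta_0=\zeta$.

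All of this takes time polynomial in $N$.

*No clique.* Conditionally on $(\xi,W',u_1,\dots,u_N)$, the matrix $W''$ is standard Gaussian. So $W$ is independent of $\xi$, and $X$ is independent of $y$. The test reports "planted" with probability at most $1/2$.

*Planted clique.* Replace the output of Lemma 3 by its ideal law, and put $I_1=I'\cap\{1,\dots,n_1\}$. When $\|\xi\|^2\le2n$, we have $b^2\le\lambda/8$.

Step 3 samples the posterior of $u_i$ in the model $g_i=bu_i+\text{noise}$, $u_i\sim\pi$. By Lemma 2, we may therefore replace the pairs $(g_i,u_i)$, $i\in J$, by draws from that model, at a cost of $o(1)$ in total variation. The other bins remain standard Gaussian.

With $h=k^{-1/2}\sum_{i\in J}u_i$, we then have
$$W'=Z'+\sqrt2\,a\,\xi h^\top,\qquad W''=Z''+\mu\sqrt k\,1_{I_1}h^\top,$$
where $Z',Z''$ are independent standard Gaussian matrices, independent of $(\xi,I_1,h)$. This is exactly (3), with $\phi=\mu\sqrt{k/(2n)}\,1_{I_1}$.

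*Admissibility.* The size $|I_1|$ is hypergeometric with mean $\nu\to\infty$, so it lies in $[\nu/2,2\nu]$ with probability $1-o(1)$. In that case
$$\|\phi\|\asymp\sqrt{c_1}\,\omega,\qquad s_g\lesssim r|I_1|\le s_g.$$
By (4), $\theta$ is supported on $k+1=s$ coordinates and at most $s_g$ groups.

The vector $h$ has at most one nonzero entry per group. Hence $|\langle h,v\rangle|\le\sqrt{s_g/k}$ for every unit $s_g$-group-sparse $v$. With probability $1-o(1)$, Proposition 2 gives $X\in\mathcal X$ and
$$\gamma(X)\lesssim\sqrt{D/n}+\omega\sqrt{s_g/s}=o(m^{-1/4}),\qquad \delta(X)\lesssim\sqrt{D/n}+\sqrt{c_1}\,\omega.$$
For $c_1$ small enough, $X\in\mathcal X_\delta$.

*Size of the coefficient.* We have $\langle\ell,h\rangle=0$, and each nonzero row of $F$ has inner product $\sqrt{rm/n}$ with $\ell$. Since $t\asymp\sigma\sqrt{s\log p/n}$, (4) gives
$$\theta_0=t\,\|\phi\|\sqrt{\frac{r|I_1|m}{n}}\ \gtrsim\ \omega\,\frac{\sigma\sqrt{s\,s_gm\log p}}{n}.$$
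An estimator achieving a small enough multiple of this rate makes the test report "planted" with probability $0.9-o(1)$. Since $k=o(\sqrt N)$, this contradicts (PC). ∎

**Corollary 1.** Part 1 is Theorem 1, because $\sqrt{D/n}\ll m^{-1/4}\lesssim\delta$.

For part 2, the lower bounds come from Theorem 1. For sparse targets, apply part 2 of Theorem 2 with $s_g=1$. For group-sparse targets, apply part 1 with $s=1$, in which case $\delta(X)\le\gamma(X)$, and use $m^{-1/4}\sqrt{s_gm\Delta}\le\Delta$.

By the same inequality, the rate in part 1 of Theorem 2 is $O(\psi+\delta\sigma\sqrt{ss_gm\log p}/n)$ on $\mathcal X_\delta$. This is $O(\psi)$ when $\delta\lesssim\delta_*$, and part 2 of Theorem 2 covers $n\gg s_g^2m$.

If $n\ll s_g^2m$, then $s\gg\sqrt n$ and $\psi\asymp\sigma s\log p/n$. Up to logarithms, the bound of Theorem 3 then exceeds $\psi$ by the factor $\min\{\delta/\delta_*,\sqrt{s_g^2m/n}\}$. This proves part 3.

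Under the conditions of part 4 we have $\omega\gtrsim\delta/\log n$, and $\omega=\delta$ for large $n$ in the second case. ∎
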